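# Simplicity Bias Erases Learned Features in Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with a simplicity bias predicts from a few features. The other features are commonly believed to survive in the hidden layer with small weights, so that retraining the last layer can recover them. Existing late-phase theory cannot test this belief, because it does not see neurons whose relative norm vanishes. We describe the limiting behavior of every neuron under gradient flow on the logistic loss, for almost every dataset and every width. If the final classifier uses $p$ directions in $\mathbb R^d$, then at most $pd$ training examples govern the entire hidden layer. Each neuron either converges to one of at most $(2ep)^d$ directions or approaches a set where these examples exert no force. Neither bound depends on the width or the sample size.

We use this result to prove the hypothesis of Tsoy and Konstantinov (2024) that features from the middle of training can transfer better out of distribution than final ones. On an explicit distribution, a ReLU network learns a complex feature that a linear probe reads with perfect accuracy. After further training, every linear probe is near chance level, however the neurons are rescaled and however large the width and the sample are.

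## 1 Introduction

A network that can fit its training data with a simple feature tends to rely on that feature alone. It then fails on out-of-distribution (OOD) data where the feature is uninformative (Shah et al., 2020). A standard repair is to freeze the hidden layers and retrain the last one. This repair assumes that the features ignored by the classifier are still present in the representation (Rosenfeld et al., 2022; Kirichenko et al., 2023).

Tsoy and Konstantinov (2024) studied this bias in two-layer networks with small initialization. For general data, they proved that the dominant neurons first align with the extrema of a correlation function $G$. For symmetric XOR-like data, they showed that these neurons dominate forever, assuming that an auxiliary four-neuron network converges. They then hypothesized that long training harms OOD transfer, and supported this with experiments. Their proposed mechanism is a difference of scales: complex features are outgrown, but a probe with large weights can still read them.

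Whether the features really remain is a question about the directions of the small neurons. The theory of implicit bias describes the limit of $\theta/\|\theta\|$, in which those neurons are zero. Yet they may form most of the layer, and a probe is free to rescale them.

**Contributions** We determine where the small neurons go, and show that they can lose what they have learned.

First, we treat general data (Section 4). Late in training, all neurons keep rotating under a reweighted version of $G$. For almost every dataset, the weights are supported on at most $pd$ examples, where $p$ counts the directions used by the final classifier. Thus a simple classifier restricts the whole representation. The result needs no small initialization and extends to the last hidden layer of deep networks.

Second, we analyze the full trajectory on i.i.d. samples from XOR-like distributions (Section 5). Without any convergence assumption, we prove that the classifier tends to a four-neuron network of globally maximal margin. For leaky ReLU, all neurons converge to at most $22^d$ directions.

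Third, we prove the transfer hypothesis (Section 6). Bounded probes fail at initialization, succeed at an intermediate time, and fail again at a later time. Neither time depends on the width or the sample size. In the limit of long training, unbounded probes fail as well. For leaky ReLU, this happens even on distributions where training on infinite data would keep the complex feature forever.

## 2 Related Work

**Early alignment** Maennel et al. (2018) introduced $G$ and observed that activation patterns limit the number of its critical directions. Rigorous analyses include Lyu et al. (2021), Kumar and Haupt (2024), Tsoy and Konstantinov (2024), and Boursier and Flammarion (2025). Kunin et al. (2025) and Town et al. (2026) follow small neurons through saddle-to-saddle dynamics. We study them after the data are fitted, over an infinite time horizon.

**Late-phase implicit bias** We build on the directional convergence results of Lyu and Li (2020) and Ji and Telgarsky (2020). Chizat and Bach (2020) use the motion of small neurons to prove margin maximization at infinite width, assuming that the normalized example weights converge. At finite width, we prove an averaged form of this convergence for generic data. Our bound on support vectors extends the observation of Soudry et al. (2018) that a linear classifier generically has at most $d$ of them.

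**Effective width** Collapse to few neurons is known for special data (Phuong and Lampert, 2021; Safran et al., 2022). For general data, Liang et al. (2026) prove a finite bound for mean-field noisy SGD with weight decay. Their bound counts the linear dichotomies of the sample, so it grows with the sample size. Ours concerns unregularized training, includes neurons of vanishing mass, and depends on the final classifier instead. Frei et al. (2023) and Glasgow (2024) prove finite-time learning guarantees for XOR data.

**Loss of transferability** Xue et al. (2023) study the loss of subclass features in contrastive learning with linear embeddings. Springer et al. (2025) show that overtrained language models can be harder to fine-tune, and analyze a linear model of the effect. To our knowledge, no earlier result shows that unregularized gradient flow on a ReLU network learns a feature and later hides it from every linear probe.

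## 3 Setting

**Notation** We write $v^k$ for the $k$th coordinate of $v$, $\hat v=v/\|v\|$, and $P_v=I-\hat v\hat v^\top$. The symbol $\partial$ denotes the Clarke subdifferential.

**Objective** Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, the loss is
$$L(\theta)=\frac1n\sum_{i=1}^n\ell(y_if(\theta,x_i)),\qquad \ell(z)=\ln(1+e^{-z}).$$

**Architecture** We consider
$$f(\theta,x)=\sum_{j=1}^m u_j\phi(v_j\cdot x),\qquad \phi(z)=\max(z,\alpha z),\quad \alpha\in[0,1).$$
The case $\alpha=0$ is ReLU. We put $b=(1-\alpha)/2$, so that $\phi(z)+\phi(-z)=2b|z|$.

**Optimization** A *trajectory* is a locally absolutely continuous solution of $\dot\theta\in-\partial L(\theta)$ on $[0,\infty)$. Trajectories need not be unique, and our results hold for all of them. With $r_i=-\ell'(y_if(\theta,x_i))/n$, they satisfy
$$\dot u_j=\sum_i r_iy_i\phi(v_j\cdot x_i),\qquad \dot v_j=u_j\sum_i r_iy_i\eta_{ij}x_i,\qquad \eta_{ij}\in\partial\phi(v_j\cdot x_i). \tag{1}$$

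As in Tsoy and Konstantinov (2024), we assume $|u_j(0)|=\|v_j(0)\|>0$. This relation persists, and $s_j=\operatorname{sign}u_j$ is constant. The *mass* is $M=\|\theta\|^2/2$, and the *normalized margin* is $\gamma=\min_i y_if(\theta,x_i)/M$. The network is $M$-Lipschitz in $x$.

We have $\dot L=-\|\dot\theta\|^2$ almost everywhere (Davis et al., 2020). A trajectory *fits the data* if $L<\ell(0)/n$ at some time. We use the following known result.

**Theorem 3.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020, Theorem 3.1). *Suppose a trajectory of a bias-free ReLU or leaky ReLU network of depth $H$ fits the data. Then $\|\theta(t)\|=\Theta((\ln t)^{1/H})$. After fitting, the curve $\hat\theta(t)$ has finite length, and its limit $\bar\theta$ satisfies $y_if(\bar\theta,x_i)>0$ for all $i$.*

We call a neuron *prominent* if it is nonzero in $\bar\theta$.

**Probes** A *probe* at time $t$ is a function
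$$\psi(x)=\xi_0+\frac1m\sum_{j=1}^m\xi_j\,\phi(\hat v_j(t)\cdot x).$$
It predicts $+1$ exactly when $\psi(x)>0$. It is *$W$-bounded* if $|\xi_j|\le W$ for all $j\ge1$. Centering or rescaling individual features does not change the class of all probes.

## 4 Forgetting for General Data

**Key challenge** The force on a neuron decays with the loss, so one might expect small neurons to freeze. They need not: by homogeneity, the angular speed of a neuron does not depend on its norm, and the natural clock is $\ln\|\theta\|$, which diverges. To find the destination of a neuron, we must control the relative weights of the examples. Convergence of $\hat\theta$ does not give this control, because the weights depend exponentially on the unnormalized margins.

### 4.1 The Limit of Every Neuron

For $\lambda\in[0,\infty)^n$, define the weighted correlation and the set of forces
$$G_\lambda(v)=\sum_i\lambda_iy_i\phi(v\cdot x_i),\qquad F_\lambda(v)=\Big\{\sum_i\lambda_iy_i\eta_ix_i:\ \eta_i\in\partial\phi(v\cdot x_i)\Big\}.$$
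Every $g\in F_\lambda(v)$ satisfies $g\cdot v=G_\lambda(v)$. Uniform weights give the function $G$ of the early phase.

**Definition 4.1.** A unit vector $v$ is *critical* if $G_\lambda(v)v\in F_\lambda(v)$. It is *null* if $0\in F_\lambda(v)$, that is, if it is critical with value zero.

**Theorem 4.2** (Proof in Appendix A). *Fix $n,d,m,\alpha$ and the labels. For Lebesgue-almost every $(x_1,\dots,x_n)$, the following holds for every trajectory that fits the data. Let $p$ be the number of distinct directions of the prominent neurons in $\bar\theta$. There is $\lambda\in[0,\infty)^n$ with these properties.*

1. *The support $S$ of $\lambda$ has at most $pd$ elements, all of minimal margin under $\bar\theta$.*
2. *The function $G_\lambda$ has at most $(2ep)^d$ non-null critical directions.*
3. *For every neuron $j$, the limit $\rho_j=\lim_{t\to\infty}\ln\|v_j\|/\ln\|\theta\|$ exists. If $\rho_j\neq0$, then $\hat v_j$ converges to a critical direction $v$ with $s_jG_\lambda(v)=\rho_j$. If $\rho_j=0$, then the limit points of $\hat v_j$ form a connected set of null directions.*

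We call the examples in $S$ *support vectors*.

**Remark 4.3.** Suppose some $w$ satisfies $y_iw\cdot x_i>0$ on $S$. If $\alpha>0$, every force has a positive inner product with $w$. There are then no null directions, and every neuron converges. If $\alpha=0$, the null directions are those with $v\cdot x_i\le0$ on $S$. Some exception of this kind is necessary, since a ReLU neuron that is inactive on all examples never moves.

The proof also covers deep networks. Write a bias-free ReLU or leaky ReLU network as $f(\theta,x)=\sum_ju_j\phi(v_j\cdot h(\theta,x))$, where $h$ is the output of the earlier layers. We require balancedness only for $(u_j,v_j)$.

**Theorem 4.4** (Proof in Appendix A). *For almost every dataset, consider any trajectory of such a network that fits the data. Suppose that $f(\bar\theta,\cdot)$ can be computed by some bias-free network with the same activation and $n_0$ weights. Then the conclusions of Theorem 4.2 hold for the last hidden layer, with $h(\bar\theta,x_i)$ in place of $x_i$, and with the bounds $n_0$ and $3^{n_0}$ in items 1 and 2.*

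### 4.2 What a Probe Can Read

We return to two layers. For a finite set $V$ of directions, let
$$\mathcal T_V=\operatorname{span}\big\{1,\ x^k,\ \mathbf 1[v\cdot x>0]\,x^k:\ v\in V,\ k\le d\big\}.$$

**Corollary 4.5.** *Suppose every $\hat v_j$ converges to a point of $V$. For any test distribution with a density, there are sets whose probability tends to one as $t\to\infty$ on which every probe at time $t$ agrees with an element of $\mathcal T_V$.*

*Proof.* Take the set of $x$ at which every neuron has the same activation sign as its limit. Every $x$ outside finitely many hyperplanes eventually belongs to this set. On it, each feature agrees with an element of $\mathcal T_V$. ∎

The same argument applies to fine-tuning both layers of the linearized network, whose features are $\phi'(v_j\cdot x)x^k$.

**Discussion** The relative norm of neuron $j$ is $(\ln t)^{-(1-\rho_j)/2+o(1)}$. This quantifies the difference of scales proposed by Tsoy and Konstantinov (2024). The theorem also reveals a second effect. Early in training, all $n$ examples shape the features. At the end, the available directions are determined by at most $pd$ weighted examples, however large $n$ is.

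## 5 Forgetting for XOR-like Data

Theorem 4.2 assumes fitting, and it leaves $p$ and the null directions undetermined. We now address these points for a class of distributions that are not linearly separable.

### 5.1 Distributions with an XOR Pattern

The *centers* are $\pm e_1$, with label $+1$, and $\pm e_2$, with label $-1$. Let $R_1$, $R_2$ and $R_r$ change the sign of the first coordinate, the second coordinate, and all remaining coordinates, respectively.

**Assumption 5.1.** The distribution $\mathcal P$ of $(x,y)$ has the following properties.

1. The input $x$ lies within distance $\delta$ of a center with label $y$.
2. $\mathcal P$ is invariant under $R_1,R_2,R_r$ acting on $x$. It is also invariant under $(x,y)\mapsto(Ux,-y)$ for some orthogonal $U$ that exchanges $e_1$ and $e_2$.
3. The input has a bounded density. For some $c_0>0$, every ball of radius $r\le1$ centered in its support has probability at least $c_0r^d$.

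This adapts the XOR assumption of Tsoy and Konstantinov (2024) to distributions. The sample itself has no symmetry. Since $U$ may act on the remaining coordinates, these can carry a second predictive feature.

From now on, the examples are i.i.d. from $\mathcal P$, and
$$u_j(0)=\sigma s_j/\sqrt m,\qquad v_j(0)=\sigma\omega_j/\sqrt m,$$
with independent uniform signs $s_j$ and uniform unit vectors $\omega_j$. *With high probability* means with probability tending to one as $\min(n,m)\to\infty$, with all other parameters fixed. No relation between $n$ and $m$ is required.

### 5.2 Training Dynamics in the Infinite Time Limit

**Theorem 5.2** (Proof in Appendix B). *For each $\alpha\in[0,1)$ there is $\delta_0>0$ such that the following holds. Let $\mathcal P$ satisfy Assumption 5.1 with $\delta\le\delta_0$, and let $\sigma>0$. With high probability, every trajectory has these properties.*

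1. *It fits the data, and $\bar\theta$ has exactly four prominent directions, one near each center.*
2. *$\bar\theta$ maximizes the normalized margin among two-layer networks of all widths.*
3. *Suppose that $\alpha>0$, or that no unit vector satisfies $v\cdot x_i\le0$ on all support vectors. Then all $m$ neurons converge in direction, and there are at most $22^d$ distinct limits.*

**Proof sketch** We follow the infinite-width population flow for a fixed time, until its margin is nearly optimal. We then show that the margin of the actual network cannot deteriorate much afterwards, uniformly in $n$. A nearly optimal margin forces $p=4$. Finally, a dimension count excludes continua of null directions for almost every sample.

## 6 Effects on Out-of-Distribution Transfer

**Setup** We use an analogue in $\mathbb R^4$ of the MNIST-CIFAR dominoes of Shah et al. (2020). The *simple part* $(x^1,x^2)$ follows the XOR pattern. The *complex part* $(x^3,x^4)$ lies near one of $2N$ points on a circle, with alternating labels. Each part determines the label.

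Let $N\equiv2\pmod 4$ and
$$a_l=\cos(l\pi/N)\,e_3+\sin(l\pi/N)\,e_4,\qquad l\in\mathbb Z_{2N}.$$
With small parameters $\beta,\nu,\iota>0$ and a parameter $B\ge1$, we define four distributions.

- Under $\mathcal P_0$, the index $l$ is uniform, $y=(-1)^l$, and $x=c+\beta a_l$ for a uniform center $c$ with label $y$.
- $\mathcal P_1$ adds independent noise to each part, uniform on a disc of radius $\nu/4$. The two parts are independent given the label.
- $\mathcal P_2$ adds rare examples with a slightly weaker simple part. With probability $1-\iota$, it samples from $\mathcal P_1$. Otherwise, it picks uniformly one of the eight atoms $c+\beta a_l$ of $\mathcal P_0$ with $a_l\in\{\pm e_3,\pm e_4\}$, keeping its label. It then samples uniformly from the convex hull of the ball of radius $\nu/4$ around that atom and the *apex* $(1-\nu)c+\beta a_l$.
- The test distribution $\mathcal Q$ samples from $\mathcal P_1$ and replaces the simple part by $B$ times an independent copy.

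**Theorem 6.1** (Proof in Appendix C). *Fix $\alpha\in[0,1)$, $\sigma>0$ and $\varepsilon\in(0,1/2)$. There are parameters $N,\beta,\nu,\iota,B$, a bound $W$, and times $T_1<T_2$ such that training on a sample from $\mathcal P_2$ has the following properties with high probability.*

1. *At time $0$, every $W$-bounded probe has logistic loss at least $\ln2-\varepsilon$ on $\mathcal Q$.*
2. *At time $T_1$, the training loss is at most $\varepsilon$. Some $W$-bounded probe has accuracy $1$ and loss at most $\varepsilon$ on $\mathcal Q$.*
3. *At time $T_2$, every $W$-bounded probe again has loss at least $\ln2-\varepsilon$ on $\mathcal Q$.*
4. *At all sufficiently large times, every probe, bounded or not, has accuracy at most $1/2+\varepsilon$ on $\mathcal Q$.*

For leaky ReLU, sampling alone erases the feature, without the rare examples.

**Theorem 6.2** (Proof in Appendix C). *Let $\alpha>0$, and train on a sample from $\mathcal P_1$ with the same parameters. With high probability, items 1 and 4 hold. Moreover, for each fixed $T\ge T_1$, item 2 holds at time $T$ with high probability.*

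**Discussion** Items 1 and 2 show that the complex feature is learned, since random features do not give the same performance. Item 4 shows that its loss is not a matter of scale: no normalization of the frozen features restores it. The factor $B$ is needed only for item 1. The other items also hold for plain shuffling, $B=1$.

Theorem 6.2 shows that the limits of large data and long training do not commute. If $n,m\to\infty$ first, transfer is perfect at all late times. If $t\to\infty$ first, it is near chance. A population analysis can therefore predict the final classifier well and still give the wrong final representation.

## 7 Conclusion

For almost every dataset that it fits, a network with a simple final classifier has its whole hidden layer governed by a few training examples. This can erase features that were learned earlier, and it gives a provable reason to keep intermediate checkpoints for transfer.

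Our results concern gradient flow from a balanced initialization, and erasure means that a feature is no longer linearly readable. We do not analyze training with normalization layers. We also do not bound the erasure time. In item 4 it may depend on the sample and the initialization, and in Theorem 6.2 it must diverge as $n,m\to\infty$. Finding its growth rate remains open.

# Supplementary Material

- Appendix A proves Theorems 4.2 and 4.4.
- Appendix B proves Theorem 5.2.
- Appendix C proves Theorems 6.1 and 6.2.

## A Proof of Theorems 4.2 and 4.4

We treat any depth $H\ge2$, with $h(\theta,x)=x$ when $H=2$. The network is $H$-homogeneous in $\theta$ and $1$-homogeneous in $x$. Write $f_i(\theta)=y_if(\theta,x_i)$. By Clarke's sum and chain rules, $\dot\theta\in\sum_ir_i\partial f_i(\theta)$, and (1) holds with $h(\theta,x_i)$ in place of $x_i$.

### A.1 Generic Data

Suppose $\min_if_i(\theta)>0$, and let $A(\theta)$ be the set of minimizing indices. A *multiplier* for $\theta$ is a vector $\lambda\ge0$, supported on $A(\theta)$, such that $\theta\in\sum_i\lambda_i\partial f_i(\theta)$.

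**Lemma A.1.** *For almost every dataset, every such $\theta$ has at most one multiplier. Moreover, $|A(\theta)|\le n_0$ if a bias-free network with $n_0$ weights computes $f(\theta,\cdot)$, and $|A(\theta)|\le pd$ if $f(\theta,x)=\sum_{k\le p}\pm\phi(w_k\cdot x)$.*

*Proof.* By homogeneity, we may assume $\min_if_i(\theta)=1$. The exceptional datasets form a countable union of semialgebraic sets, hence a measurable set. By Fubini's theorem in polar coordinates, it suffices to fix the $x_i$ and prove the claims for $(k_ix_i)_i$, for almost every $k\in(0,\infty)^n$. This rescaling replaces $f_i$ by $k_if_i$.

We use the projection formula of Bolte et al. (2007, Proposition 4 and Lemma 8). For a locally Lipschitz semialgebraic function, it gives a finite partition of the domain into semialgebraic manifolds of any prescribed finite smoothness. On each manifold the function is equally smooth, and every Clarke subgradient projects onto the tangent space as the gradient of the restriction. Take a common refinement for $f_1,\dots,f_n$.

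By Sard's theorem, for almost every $k$, the point $(1/k_i)_{i\in A}$ is a regular value of $(f_i)_{i\in A}$ on every manifold, for every $A\subseteq\{1,\dots,n\}$. Hence the tangential gradients of the $k_if_i$, $i\in A(\theta)$, are linearly independent at $\theta$. Projecting the multiplier relation onto the tangent space therefore determines $\lambda$.

For the remaining claims, $(1/k_i)_{i\in A(\theta)}$ lies in the image of one of countably many locally Lipschitz maps on $\mathbb R^{n_0}$ or $\mathbb R^{pd}$. Such an image has measure zero if $|A(\theta)|$ exceeds the dimension of the domain. ∎

### A.2 Critical Directions

In this subsection, $x_i$ and $\lambda$ are arbitrary, and $S$ is the support of $\lambda$. The *pattern* of $v$ is $(\operatorname{sign}v\cdot x_i)_{i\in S}$. Let
$$E(v)=\{w:\ w\cdot x_i=0\text{ for all }i\in S\text{ with }v\cdot x_i=0\}.$$
If $v$ is critical, projecting onto $E(v)\ni v$ gives
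$$G_\lambda(v)\,v=\operatorname{Proj}_{E(v)}\sum_{i:\,v\cdot x_i\ne0}\lambda_iy_i\phi'(v\cdot x_i)x_i. \tag{2}$$

The right side depends only on the pattern. If it is nonzero, it determines $v$ up to sign, and $-v$ has a different pattern. So a pattern that contains a non-null critical direction contains no other critical direction. In particular, there are finitely many critical values.

There are at most $3^{|S|}$ patterns. Adding a hyperplane splits each face that it cuts into three, so induction also gives the bound $\sum_{k\le d}2^k\binom{|S|}{k}$. For $|S|\le pd$, this is at most $(2ep)^d$.

For a sign $s$, consider the inclusion on the unit sphere
$$v'\in sP_vF_\lambda(v). \tag{3}$$
The next lemma is a version of the Lyapunov argument of Benaïm et al. (2005).

**Lemma A.2.** *Let $z$ be a Lipschitz path on the sphere. Suppose that every locally uniform limit of shifts $z(\tau_k+\cdot)$, with $\tau_k\to\infty$, solves (3). Then $G_\lambda(z(\tau))$ converges, and the limit points of $z$ form a connected set of critical directions.*

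*Proof.* Let $v$ solve (3), with $v'=sP_vg$. The derivative of $v\cdot x_i$ vanishes almost everywhere on its zero set. Hence
$$(sG_\lambda(v))'=sg\cdot v'=\|v'\|^2$$
almost everywhere. If $sG_\lambda(v(a))=sG_\lambda(v(0))$ for some $a>0$, then $v$ is constant on $[0,a]$, so $v(0)$ is critical.

Suppose $sG_\lambda(z)$ does not converge. Choose levels $c'<c$ strictly between its lower and upper limits, with $c$ not a critical value of $sG_\lambda$. There are arbitrarily late intervals on which $sG_\lambda(z)$ starts at $c$, stays at most $c$, and ends at $c'$. By the Lipschitz property, their lengths are at least some $a>0$.

By the Arzelà–Ascoli theorem, shifts to their starting points have a limit $v$. It satisfies $sG_\lambda(v(0))=c\ge sG_\lambda(v(a))$. Thus $v(0)$ is critical, a contradiction.

So $G_\lambda(z)$ converges. Every limit of shifts then has constant $G_\lambda$, and hence starts at a critical direction. Finally, the limit set of a continuous path in a compact space is connected. ∎

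### A.3 Convergence of the Example Weights

After fitting, $\tau=\ln\|\theta\|$ has the continuous positive derivative $\dot\tau=H\sum_ir_if_i(\theta)/\|\theta\|^2$, and it tends to infinity. Use $\tau$ as time, and put $\lambda_i(\tau)=r_i\|\theta\|^{H-2}/\dot\tau$. Then
$$\frac{d\hat\theta}{d\tau}\in\sum_i\lambda_i(\tau)\,\partial f_i(\hat\theta)-\hat\theta,\qquad H\sum_i\lambda_i(\tau)f_i(\hat\theta)=1. \tag{4}$$
Since all $f_i(\bar\theta)$ are positive, $\lambda(\tau)$ is bounded. If $i\notin A(\bar\theta)$ and $i'\in A(\bar\theta)$, then $r_i/r_{i'}\to0$, so $\lambda_i(\tau)\to0$.

The subdifferentials are locally bounded and have closed graphs. So along any sequence $\tau_k\to\infty$ on which (4) holds and $d\hat\theta/d\tau\to0$, every limit point of $\lambda(\tau_k)$ is a multiplier for $\bar\theta$. Such sequences exist, because $\int\|d\hat\theta/d\tau\|\,d\tau<\infty$ by Theorem 3.1. By Lemma A.1, the multiplier is unique. Call it $\lambda$.

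It follows that for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for almost every large $\tau$,
$$\|\lambda(\tau)-\lambda\|>\varepsilon\quad\Longrightarrow\quad\|d\hat\theta/d\tau\|>\varepsilon'.$$
The set of such times has finite measure. Therefore
$$\int_T^{T+1}\|\lambda(\tau)-\lambda\|\,d\tau\to0\qquad(T\to\infty). \tag{5}$$
Lemma A.1 and Appendix A.2 give items 1 and 2.

### A.4 Convergence of the Neurons

Write $h_i(\tau)=h(\hat\theta,x_i)$. It converges to $\bar h_i=h(\bar\theta,x_i)$, and we form $G_\lambda$ from the $\bar h_i$. By (1),
$$\frac{d\hat v_j}{d\tau}=s_jP_{v_j}\sum_i\lambda_i(\tau)y_i\eta_{ij}h_i(\tau),\qquad \frac{d\ln\|v_j\|}{d\tau}=s_j\sum_i\lambda_i(\tau)y_i\phi(\hat v_j\cdot h_i(\tau)).$$
In particular, $\hat v_j$ is Lipschitz.

Suppose its shifts converge to $v$. Along a subsequence, the shifted $\eta_{ij}$ converge weak-$*$ to functions with values in $[\alpha,1]$. These equal $\phi'(v\cdot\bar h_i)$ wherever $v\cdot\bar h_i\ne0$. By (5), the other factors converge locally in $L^1$. Passing to the limit in the integrated equation shows that $v$ solves (3).

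By Lemma A.2, $s_jG_\lambda(\hat v_j)$ has a limit $\rho_j$, and the limit points of $\hat v_j$ form a connected critical set at that level. If $\rho_j\ne0$, this set is finite, hence a single point. If $\rho_j=0$, it consists of null directions. Averaging the equation for the norm and using (5) gives $\ln\|v_j\|/\tau\to\rho_j$. ∎

## B Proof of Theorem 5.2

Throughout, $\delta\le\min(1/14,b/8)$, so $\|x\|\le2$. Put
$$f_*(x)=\tfrac b2\big(|x^1|-|x^2|\big).$$
This is the network of mass one with four equal neurons at the centers.

We will repeatedly use one inequality. Suppose that, for every example with label $s$, the numbers $v\cdot x$ and $v'\cdot x$ are nonzero and have the same sign. Then, for any nonnegative weighting of the examples,
$$sG(v')\le s\,g\cdot v'\qquad\text{for all }g\in F(v). \tag{6}$$
Indeed, examples with label $s$ contribute equally to both sides. For the others, use $\phi(z)\ge\eta z$ for $\eta\in[\alpha,1]$.

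### B.1 Coupling with the Population Flow

For a uniform sign $s$ and a uniform unit vector $\omega$, define $w_t(s,\omega)$ by $w_0=\sigma\omega$ and
$$\dot w=s\|w\|\,g_t(\hat w),\qquad g_t(v)=\mathbb E_{\mathcal P}\big[r_t\,y\,\phi'(v\cdot x)\,x\big], \tag{7}$$
where
$$r_t=-\ell'(y\tilde f_t(x)),\qquad \tilde f_t(x)=\mathbb E_{s,\omega}\big[s\|w_t\|\phi(w_t\cdot x)\big].$$
Let $G_t(v)=g_t(v)\cdot v$ and $\tilde M_t=\mathbb E\|w_t\|^2$. We use the usual mean-field coupling (Mei et al., 2018).

**Lemma B.1.** *System (7) has a unique solution. For fixed $T$, uniformly over trajectories,*
$$\max_j\sup_{t\le T}\|\sqrt m\,v_j(t)-w_t(s_j,\omega_j)\|\to0$$
*in probability. Likewise, $M(t)\to\tilde M_t$ and $f(\theta(t),x)\to\tilde f_t(x)$, uniformly for $t\le T$ and $\|x\|\le2$. Among distributions satisfying Assumption 5.1, the solution on $[0,T]$ is continuous in $\mathcal P$ for total variation, uniformly in $(s,\omega)$.*

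*Proof.* All forces have norm at most $2$. So the norms of $w$ and $\sqrt m\,v_j$ stay in $[\sigma e^{-2T},\sigma e^{2T}]$. Both networks lie in the class $\mathcal F$ of $\sigma^2e^{4T}$-Lipschitz functions vanishing at zero, which is compact in the uniform norm on $\{\|x\|\le2\}$.

Let $g^f$ be the population force computed with $f\in\mathcal F$. For unit vectors $v,v'$, the signs of $v\cdot x$ and $v'\cdot x$ can differ only if $|v\cdot x|\le2\|v-v'\|$. The bounded density therefore gives
$$\|g^f(v)-g^{f'}(v')\|\le C\big(\|v-v'\|+\|f-f'\|_\infty\big).$$
Picard iteration, in the supremum norm over $(s,\omega)$, gives existence and uniqueness.

The sample version of $g^f(v)$ converges uniformly in $f$ and $v$. This follows from a finite net of $\mathcal F$ and the uniform law of large numbers for half-spaces. The choice of subgradients affects at most $d-1$ examples, almost surely. Also, the empirical mass and output of the $m$ neurons $w_t(s_j,\omega_j)$ converge uniformly to $\tilde M_t$ and $\tilde f_t$, by the law of large numbers and equicontinuity.

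Thus the maximal deviation satisfies $\Delta(t)\le o(1)+C\int_0^t\Delta$, and Grönwall's inequality applies. Changing $\mathcal P$ by $\iota$ in total variation changes $g^f$ by at most $4\iota$, so the same argument proves continuity. ∎

### B.2 Analysis of the Population Flow

By uniqueness, the weighted measure $r_t\mathcal P$ inherits every orthogonal symmetry of $\mathcal P$, including those that flip the label (cf. Hajjar and Chizat, 2023).

Consider a unit vector $a$ and a sign $s$ with $sg_t(a)=k_ta$, where $k_t\ge0$. Suppose that each example with label $s$ has a constant nonzero activation sign on a spherical cap $\{\|v-a\|\le r\}$, where $r\le1$. Applying (6) in both directions gives $sG_t(v)\le k_t\,v\cdot a$ and $sg_t(v)\cdot a\ge k_t$ on the cap. So a neuron of sign $s$ in the cap satisfies
$$\frac{d}{dt}(\hat w\cdot a)\ge k_t\big(1-(\hat w\cdot a)^2\big),\qquad \frac{d}{dt}(w\cdot a)\ge k_t\,w\cdot a,\qquad \frac{d}{dt}\ln\|w\|\le k_t. \tag{8}$$
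In particular, it never leaves the cap.

**Lemma B.2.** *Let $\kappa_t=G_t(e_1)$ and $\tau_t=\int_0^t\kappa$. Then $0<\kappa_t\le\mathbb Er_t$. Both $\tau_t$ and $\tilde M_t$ tend to infinity, and $\tilde f_t/\tilde M_t\to f_*$ uniformly on $\{\|x\|\le2\}$.*

*Proof.* Symmetry under $x\mapsto-x$ gives $G_t(v)=b\,\mathbb E[r_ty|v\cdot x|]$. The two classes have equal weight, so
$$\tfrac b2(1-2\delta)\,\mathbb Er_t\le\kappa_t\le\mathbb Er_t.$$
By symmetry, $sg_t(c)=\kappa_tc$ at every center $c$ with label $s$. Thus (8) applies on the cap $\{v\cdot c\ge1/2\}$. Outside the two caps with label $s$,
$$sG_t(v)\le\tfrac b2\big(\tfrac12+\delta\big)\mathbb Er_t\le\tfrac23\kappa_t.$$

Hence every neuron has norm at most $\sigma e^{\tau_t}$. Neurons that start in a cap of their own sign have norm at least $\sigma e^{\tau_t}/2$. So $\tilde M_t=\Theta(\sigma^2e^{2\tau_t})$. If $\tau_t$ were bounded, then $\tilde f_t$ would be bounded and $\kappa_t$ bounded below, a contradiction.

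A neuron that enters a cap of its own sign by clock time $\tau_t/2$ has direction within $e^{-\tau_t/4}$ of the center at time $t$. Every other neuron has squared norm at most $\sigma^2e^{2\tau_t-\tau_t/3}$. So the normalized mass concentrates at the four centers, in equal shares by symmetry. ∎

### B.3 Persistence of the Margin

We adapt the smoothed margin of Lyu and Li (2020), so that the argument can start at a time independent of $n$.

**Lemma B.3.** *With high probability, every trajectory fits the data, and its limiting normalized margin is at least $b/2-2\delta$.*

*Proof.* There is a constant $A$, depending only on $\mathcal P$, with the following property. With high probability, every ball of radius $r\le1/2$ around a sample point contains at least a fraction $r^A$ of the sample. Indeed, for $r\ge n^{-1/(3d)}$, the uniform deviation $O_P(n^{-1/2})$ over balls gives the fraction $c_0r^d/2$. For smaller $r$, the center alone gives $1/n\ge r^{3d}$.

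Let $\Lambda=-\ln L$, and suppose $\gamma>0$ and $M\ge2$. Examples within distance $1/M$ of an example of minimal margin have the same label and margin at most $\gamma M+1$. So $L\ge M^{-A}\ell(\gamma M+1)$. Since $e^{-z}/2\le\ell(z)\le e^{-z}$ for $z\ge0$, we get
$$\gamma M\le\Lambda\le\gamma M+A\ln M+2. \tag{9}$$

Next, $\dot M=2\sum_ir_iy_if(\theta,x_i)>0$ and $\sum_ir_i\ge L/(1+e^{-\gamma M})$. Therefore
$$\dot\Lambda=\frac{\|\dot\theta\|^2}{L}\ge\frac{\dot M^2}{2ML}\ge\frac{\dot M}{M}\cdot\frac{\gamma M}{1+e^{-\gamma M}}\ge\frac{\dot M}{M}(\gamma M-1).$$
With (9), this gives $d(\Lambda/M)/dM\ge-(A\ln M+3)/M^2$. Integrating from a time $T$ and using (9) again,
$$\gamma(t)\ge\gamma(T)-C_A\frac{\ln M(T)}{M(T)}, \tag{10}$$
as long as $\gamma$ stays positive. The constant $C_A$ depends only on $A$.

On the support of $\mathcal P$, we have $yf_*(x)\ge b/2-\delta/2$. By Lemmas B.1 and B.2, there is a fixed $T$ such that, with high probability, $\gamma(T)\ge b/2-\delta$ and the error in (10) is at most $\delta$. By continuity, $\gamma(t)\ge b/2-2\delta>0$ for all $t\ge T$.

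If $M$ were bounded, then $\dot M$ would be bounded below by a positive constant. So $M\to\infty$ and $L\to0$. ∎

### B.4 Four Prominent Directions

Given the labels, the sample has a density, so Theorem 4.2 applies almost surely. In this subsection and the next, implicit constants depend only on $\alpha$.

Scale the limit network to mass one, and write it as $\bar f(x)=\sum_k\mu_ks_k\phi(v_k\cdot x)$, with unit $v_k$, positive $\mu_k$, and $\sum_k\mu_k=1$. Let $\gamma$ be its margin and $q=\lambda/\|\lambda\|_1$. Prominent neurons have $\rho_j=1$, so the values $s_kG_q(v_k)$ are all equal. Their $\mu$-average is $\sum_iq_iy_i\bar f(x_i)=\gamma$. Hence
$$s_k\gamma v_k\in F_q(v_k). \tag{11}$$

With high probability, the sample meets all four clusters. So $\bar f$ has margin at least $\gamma-\delta\ge b/2-3\delta$ at each center. These four margins sum to
$$2b\sum_k\mu_ks_k\big(|v_k^1|-|v_k^2|\big)\le2b-b\sum_k\mu_k\|v_k-c(k)\|^2,$$
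where $c(k)$ is the center with label $s_k$ nearest to $v_k$. Thus $\gamma=b/2+O(\delta)$ and $\sum_k\mu_k\|v_k-c(k)\|^2=O(\delta)$.

Let $\mu(c)$ be the total mass assigned to the center $c$. The margin at $c$ is $\mu(c)-\alpha\mu(-c)+O(\sqrt\delta)$. The four numbers $\mu(c)-\alpha\mu(-c)$ sum to $2b$, so each is $b/2+O(\sqrt\delta)$. Therefore $\mu(c)=1/4+O(\sqrt\delta)$. In particular, each center has a prominent direction of the same sign within distance $O(\sqrt\delta)$.

Let $q(c)$ be the weight of the cluster at $c$. Evaluating $s_kG_q(v_k)=\gamma$ at these four directions gives $q(c)-\alpha q(-c)=b/2+O(\sqrt\delta)$. So $q(c)=1/4+O(\sqrt\delta)$, and on the unit sphere
$$G_q(v)=\tfrac b2\big(|v^1|-|v^2|\big)+O(\sqrt\delta).$$

Now let $v$ be any unit vector with $sG_q(v)\ge\gamma$. It lies within $O(\sqrt\delta)$ of a center with label $s$. Let $v_k$ be the prominent direction found near that center. For small $\delta$, (6) and (11) give
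$$\gamma\le sG_q(v)\le\gamma\,v_k\cdot v,$$
so $v=v_k$. This proves that $p=4$ and that $\max_{\|v\|=1}|G_q(v)|=\gamma$.

Any two-layer network $f$ of mass one has $\sum_j|u_j|\|v_j\|\le1$. Its margin is therefore at most $\sum_iq_iy_if(x_i)\le\gamma$. Items 1 and 2 follow.

### B.5 Null Directions

Number the prominent directions so that $v_1,v_2,v_3,v_4$ are near $e_1,e_2,-e_1,-e_2$.

**Lemma B.4.** *For almost every dataset, the following holds for every limit with the properties found in Appendix B.4. Suppose a unit vector $v_0$ satisfies $\sum_{i\in S}\lambda_iy_i\eta_{0i}x_i=0$, with $\eta_{0i}\in\partial\phi(v_0\cdot x_i)$ not all zero. Then $\dim E(v_0)=1$.*

*Proof.* Put $z_i=\lambda_ix_i$ for $i\in S$, and $Z=(z_i)_{i\in S}$. Fix $S$ and the patterns of $v_0,\dots,v_4$. There are finitely many choices. Let $\Omega$ be the semialgebraic set of tuples $(Z,(v_k,\eta_k)_{k=0}^4)$ with the following properties.

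- The $v_k$ are unit vectors with the given patterns, and $\eta_{ki}\in\partial\phi(v_k\cdot z_i)$.
- The $\hat z_i$ and $v_1,\dots,v_4$ are within $O(\sqrt\delta)$ of their centers, and the $z_i$ represent all four clusters.
- $\eta_0\ne0$ and $\dim E(v_0)\ge2$.
- The forces satisfy
$$\sum_iy_i\eta_{ki}z_i=s_kv_k\quad(1\le k\le4),\qquad\sum_iy_i\eta_{0i}z_i=0. \tag{12}$$

A counterexample gives a point of $\Omega$. We show that $\Omega$ accounts for a null set of datasets.

*Tangent constraints.* Partition $\Omega$ into finitely many smooth manifolds, and differentiate (12) along a tangent vector. The coefficient $\eta_{ki}$ can vary only where $v_k\cdot z_i=0$. Take the inner product of the $k$th equation with $v_k$, and of the last equation with any $w\in E(v_0)$. The terms with $\dot\eta$ and $\dot v_k$ vanish. So $\dot Z$ is orthogonal to
$$A_k=(y_i\eta_{ki}v_k)_{i\in S}\quad(1\le k\le4)\qquad\text{and}\qquad B_w=(y_i\eta_{0i}w)_{i\in S}.$$

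*These vectors span at least five dimensions.* Choose one index $i$ in each cluster, and pair the $i$th block of $A_k$ with $y_i\hat z_i$. The resulting matrix $(\phi(v_k\cdot\hat z_i))$ is within $O(\sqrt\delta)$ of a symmetric matrix with eigenvalues $1\pm\alpha$. So the $A_k$ are independent.

Suppose that every $B_w$ has the form $\sum_kt_kA_k$. The linear map $w\mapsto t$ is injective, since $\eta_0\neq0$. Multiplying the $i$th block by $z_i^\top$, summing over $i$, and using (12) gives
$$\sum_kt_ks_kv_kv_k^\top=0.$$
So the four matrices $v_kv_k^\top$ span at most two dimensions. Three pairwise non-parallel vectors give independent matrices, so $v_3=-v_1$ and $v_4=-v_2$. The space of relations is then $\{t_3=-t_1,\ t_4=-t_2\}$. Hence $\dim E(v_0)=2$, and every relation is attained.

For $t=(1,0,-1,0)$, we get $w\in E(v_0)$ with
$$\eta_{0i}w=(\eta_{1i}+\eta_{3i})v_1=(1+\alpha)v_1$$
for every positive example. Thus $v_1\in E(v_0)$, and $\eta_{0i}$ is constant on the positive examples. These examples have $v_1\cdot z_i\ne0$, so $v_0\cdot z_i\ne0$ by the definition of $E(v_0)$. Therefore $v_0\cdot z_i$ has a single sign on both positive clusters.

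Similarly, $v_2\in E(v_0)$, and $v_0\cdot z_i$ has a single sign on both negative clusters. But $v_0\in E(v_0)=\operatorname{span}(v_1,v_2)$, so $\max(|v_0^1|,|v_0^2|)\ge1/2$. It then takes opposite signs on two clusters with the same label, a contradiction.

*Dimension count.* The projection of $\Omega$ to $Z$ therefore has dimension at most $|S|d-5$. By (2), the directions $v_1,\dots,v_4$ are semialgebraic functions of $Z$. All support vectors have the same margin. Rescaling $\mu\in\mathbb R^4$ to make this margin one, we get
$$x_i=\frac{z_i}{y_i\sum_k\mu_ks_k\phi(v_k\cdot z_i)},\qquad i\in S.$$
So $(x_i)_{i\in S}$ lies in a semialgebraic set of dimension at most $|S|d-1$. ∎

Under the hypothesis of item 3, every null direction has $\eta_0\ne0$. By Lemma B.4 and Appendix A.2, each nonzero pattern then contains at most one critical direction, and the zero pattern contains at most two. The total is at most $(8e)^d+1\le22^d$. The limit set of each neuron is a connected subset of this finite set, hence a point. This proves Theorem 5.2. ∎

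## C Proofs for Section 6

### C.1 Choice of Parameters

Let $K=22^4$. Choose $N\ge12K/\varepsilon$ with $N\equiv2\pmod4$, and put $\beta=\delta_0/2$. Define
$$\Gamma=\frac1{2N}\sum_{l\in\mathbb Z_{2N}}(-1)^l\phi(\beta a_0\cdot a_l)=\frac{b\beta}{N}\sum_{|l|\le N/2}(-1)^l\cos\frac{l\pi}N=\frac{b\beta}N\tan\frac{\pi}{2N}>0.$$
The last equality is the Dirichlet kernel formula at the angle $\pi+\pi/N$, with $N/2$ odd. By rotation, for every $l'$,
$$\frac1{2N}\sum_l(-1)^l\phi(\beta a_l\cdot a_{l'})=(-1)^{l'}\Gamma. \tag{13}$$

Let $r_0=\beta\sin(\pi/N)/4$. The spherical caps $C_l=\{\|v-a_l\|\le r_0\}$ are disjoint. Let $J_l$ be the set of neurons with sign $(-1)^l$ and initial direction in $C_l$. Let $\pi_0>0$ be the probability that a neuron belongs to $J_l$.

We choose the remaining parameters in this order.

1. Take $Y>0$ with $\ell(Y)\le\varepsilon$, and put $W=2Y/(\Gamma N\pi_0)$.
2. Take $B\ge1$ with $\Pr\big(\min(|\omega^1|,|\omega^2|)\le2/B\big)<\varepsilon/W$.
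3. Take $\nu\le\min(r_0,\Gamma/4,1/B)$ so small that any points within distance $\nu$ of the respective $\beta a_l$, in their plane, form a convex polygon in cyclic order.

The parameters $T_1$, $\iota$ and $T_2$ are chosen below, in that order.

Both $\mathcal P_1$ and $\mathcal P_2$ satisfy Assumption 5.1 with $\delta=\delta_0$. Item 3 holds because they are finite mixtures of uniform distributions on convex bodies. For item 2, let $U$ exchange $e_1$ with $e_2$ and $e_3$ with $e_4$. It sends $a_l$ to $a_{N/2-l}$, which has the opposite label. Also, $\mathcal Q$ has a density, and its inputs satisfy $\|x\|\le3B$.

### C.2 Few Directions Cannot Express the Complex Feature

**Lemma C.1.** *If $|V|\le K$, every $\psi\in\mathcal T_V$ has accuracy at most $1/2+\varepsilon/2$ and loss at least $\ln2-\varepsilon/2$ on $\mathcal Q$.*

*Proof.* Fix the simple part, and draw one complex part for each $l$. These $2N$ points form a convex polygon with alternating labels. Each indicator $\mathbf 1[v\cdot x>0]$ changes at most twice around it. So the vertices split into at most $2K$ arcs, on each of which $\psi$ is affine.

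Around a convex polygon, an affine function has one nondecreasing and one nonincreasing chain. Hence the vertices split into at most $6K$ runs on which $\psi$ is monotone. In each run, pair consecutive vertices so that $\psi(x_+)\le\psi(x_-)$, where the subscript is the label. At most two vertices per run remain unpaired.

In each pair, at most one prediction is correct. By convexity, $\ell(\psi(x_+))+\ell(-\psi(x_-))\ge2\ln2$. The unpaired fraction is at most $6K/N\le\varepsilon/2$. Averaging over the draws and the simple part proves both bounds. ∎

### C.3 Initialization

Suppose $\min(|\omega_j^1|,|\omega_j^2|)>2/B$. Under $\mathcal Q$, the simple part contributes more than $1$ in absolute value to $\omega_j\cdot x$, and the complex part contributes at most $1$. So, given the simple part, the feature is affine in the complex part. Since $\mathbb Ey=0$ and $\mathbb E[y(x^3,x^4)]=0$, we get $\mathbb E_{\mathcal Q}[y\phi(\omega_j\cdot x)]=0$.

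For any other neuron, this correlation is at most $1$ in absolute value. Indeed, deleting the complex part changes the feature by at most $1$ and makes it independent of $y$.

With high probability, these other neurons form a fraction at most $\varepsilon/W$. Then every $W$-bounded probe has $\mathbb E_{\mathcal Q}[y\psi]\le\varepsilon$. The inequality $\ell(z)\ge\ln2-z/2$ proves item 1 of both theorems.

### C.4 The Complex Feature Is Learned

Consider the population flow for $\mathcal P_1$. This distribution is also invariant under reflecting the complex plane across any $a_l$. Its symmetries act transitively on the $4N$ atoms of $\mathcal P_0$. So $r_t\mathcal P_1$ gives equal weight to their neighborhoods. The symmetries that fix $a_l$ force $g_t(a_l)$ to be parallel to $a_l$. By (13),
$$(-1)^lg_t(a_l)=k_ta_l,\qquad k_t\ge(\Gamma-\nu)\,\mathbb Er_t\ge\Gamma\kappa_t/2.$$

If $l-l'$ is even, then $|\beta a_l\cdot a_{l'}|\ge4r_0$, because $N/2$ is odd. Moving $a_l$ within $C_l$ and adding the noise changes the preactivation by at most $2r_0+\nu\le3r_0$. So each example with label $(-1)^l$ has a constant nonzero activation sign on $C_l$, and (8) applies. By Lemma B.2, $\int k_t\,dt=\infty$. Hence the population neurons of sign $(-1)^l$ that start in $C_l$ converge uniformly in direction to $a_l$.

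Choose $T_1$ so that two properties hold for all $t\ge T_1$. First, these directions are within $\Gamma/(24B)$ of $a_l$. Second, $\tilde f_t$ has margin at least $2Y$ within distance $\delta_0$ of each center, which Lemma B.2 allows.

Fix $T\ge T_1$, and train on a sample from $\mathcal P_1$. By Lemma B.1, with high probability,
$$\min_iy_if(\theta(T),x_i)\ge Y,\qquad |J_l|\ge\frac{\pi_0m}2,\qquad \|\hat v_j(T)-a_l\|\le\frac{\Gamma}{12B}\quad(j\in J_l) \tag{14}$$
for all $l$. By the continuity statement of Lemma B.1, we can fix $\iota>0$ so small that (14) also holds with high probability for $\mathcal P_2$ at $T=T_1$.

Under (14), the training loss is at most $\varepsilon$, and
$$\psi(x)=\frac{Y}{\Gamma N}\sum_l\frac{(-1)^l}{|J_l|}\sum_{j\in J_l}\phi(\hat v_j(T)\cdot x)$$
is a $W$-bounded probe. At a test point with index $l'$, each feature from $J_l$ differs from $\phi(\beta a_l\cdot a_{l'})$ by at most $3B\cdot\Gamma/(12B)+\nu\le\Gamma/2$. By (13), $y\psi(x)\ge Y$ on the whole support of $\mathcal Q$. This proves item 2 of both theorems.

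### C.5 Bounded Probes Fail at a Fixed Later Time

Consider the population flow for $\mathcal P_2$. On its support, $y(|x^1|-|x^2|)$ attains its minimum $1-\nu$ only at the eight apexes. Indeed, it is at least $1-\nu/2$ on the support of $\mathcal P_1$ and on the added balls, and it is concave on each added convex hull.

By Lemma B.2, $\ln r_t=-\tilde M_t\,(yf_*(x)+o(1))$ uniformly on the support, and $\tilde M_t\to\infty$. Every neighborhood of an apex has positive probability. So the probability measure $r_t\mathcal P_2/\mathbb Er_t$ concentrates on the apexes. By symmetry, each receives limiting weight $1/8$. Denote the labeled apexes by $(x_i^\circ,y_i^\circ)$, and their uniformly weighted correlation function by $G^\circ$.

Use the clock $\int\mathbb Er_t\,dt$, which diverges by Lemma B.2. Each population neuron satisfies
$$\hat w'=sP_w\,\frac18\sum_{i=1}^8y_i^\circ\eta_ix_i^\circ+o(1).$$
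Here $\eta_i\in[\alpha,1]$ is the weighted mean of $\phi'(\hat w\cdot x)$ over the inputs whose nearest apex is $x_i^\circ$. Where $|\hat w\cdot x_i^\circ|$ is bounded away from zero, $\eta_i=\phi'(\hat w\cdot x_i^\circ)+o(1)$. As in Appendix A.4, limits of shifts solve (3) for $G^\circ$, so Lemma A.2 applies.

The function $G^\circ$ has no null directions. The positive and negative apexes span orthogonal planes, so a zero force at $v$ requires the contribution of each class to vanish. Taking inner products with $v$ gives $b\sum|v\cdot x_i^\circ|=0$ for each class, and hence $v=0$. So the critical set $V$ has at most $3^8\le K$ elements, and every population neuron converges in direction to one of them.

By dominated convergence, there is $T_2>T_1$ with
$$\mathbb E\operatorname{dist}(\hat w_{T_2},V)<\frac{\varepsilon}{6BW}.$$
By Lemma B.1 and the law of large numbers, the average over the $m$ actual neurons satisfies the same bound with high probability. Replacing each direction by its nearest point of $V$ changes a $W$-bounded probe by at most $\varepsilon/2$ on the support of $\mathcal Q$. The result lies in $\mathcal T_V$. Since $\ell$ is $1$-Lipschitz, Lemma C.1 proves item 3 of Theorem 6.1.

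### C.6 All Probes Eventually Fail

If $\alpha>0$, Theorem 5.2 shows that all neurons converge to at most $K$ directions, for both $\mathcal P_1$ and $\mathcal P_2$. Corollary 4.5 and Lemma C.1 then give item 4 of both theorems.

For $\alpha=0$ and $\mathcal P_2$, the same argument applies once we verify the hypothesis of Theorem 5.2(3). Below, $o(1)$ refers to convergence in probability as $\min(n,m)\to\infty$.

Write the limit network of mass one as $\bar f(x)=\sum_cy_c\phi(w_c\cdot x)$. Here $c$ ranges over the centers, $y_c$ is the label of $c$, $\hat w_c$ is near $c$, and $\sum_c\|w_c\|=1$. Comparing with $f_*$ in Theorem 5.2(2) gives $\gamma\ge(1-\nu)/4$.

The sample contains a point within $o(1)$ of each apex. Write the two apexes near $c$ as $x_\pm=(1-\nu)c\pm\beta a$, where $a\in\{e_3,e_4\}$. At these points, the neuron near $-c$ is inactive, and the neurons of the opposite sign can only lower the margin. Hence
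$$w_c\cdot x_\pm\ge(1-\nu)/4-o(1).$$
Averaging gives $w_c\cdot c\ge1/4-o(1)$. Since the four norms sum to one, $w_c=c/4+o(1)$. Thus $\bar f=f_*+o(1)$ and $\gamma=(1-\nu)/4+o(1)$. By compactness, every support vector is within $o(1)$ of an apex.

Let $q_\pm$ be the $q$-weights of the support vectors near $x_\pm$. Project (11) for the neuron near $c$ onto $\operatorname{span}(c,a)$. The apexes of the opposite class are orthogonal to this plane, and the neuron is inactive on the cluster at $-c$. We obtain
$$\frac{1-\nu}4\,c=q_+x_++q_-x_-+o(1),$$
so $q_\pm=1/8+o(1)$.

Each of the eight apexes therefore has a support vector within $o(1)$. The apexes span $\mathbb R^4$ and are symmetric about the origin. So, with high probability, every unit vector has a positive inner product with some support vector. This verifies the hypothesis and completes the proof. ∎
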